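\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\impl}{\supset}
\newcommand{\gfp}{\mathsf{gfp}\,}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\seq}[2]{#1\Rightarrow #2}
\newcommand{\Inh}{\mathcal{I}}
\newcommand{\Ext}{\mathcal{E}}
\newcommand{\Efin}{\mathcal{E}_{\mathrm{fin}}}
\newcommand{\Fin}{\mathcal{F}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\sz}{\mathsf{sz}}
\newcommand{\Sz}{\mathsf{Sizes}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\FF}{\mathsf{FF}}
\newcommand{\exfin}{\mathsf{exfin}}
\newcommand{\nofin}{\mathsf{nofin}}
\newcommand{\finfin}{\mathsf{finfin}}
\newcommand{\INHAB}{\mathsf{INHAB}}
\newcommand{\FINHAB}{\mathsf{FINHAB}}
\newcommand{\sem}[1]{[\![#1]\!]^s}

\title{Inhabitation in Simply-Typed Lambda-Calculus\\ through Smallest and Largest Inhabitants}
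\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Esp\'irito Santo, Matthes and Pinto represent the search for the $\eta$-long $\beta$-normal inhabitants of a simple type by a finite expression with fixed points. By recursion on that expression they decide whether there is an inhabitant, decide whether there are finitely many, and count them if so. We give a short, elementary proof of these theorems in their full generality. Both decision procedures are justified by one descent along a branch of the expression, ranked once by the size of a smallest inhabitant and once by the size of a largest. Counting then follows by structural induction.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about three questions on the $\eta$-long $\beta$-normal inhabitants of a simple type in a context: is there one, are there finitely many, and how many are there? Algorithms for them go back to Ben-Yelles~\cite{BY,Hindley}. Particularly simple ones were given by Esp\'irito Santo, Matthes and Pinto~\cite{EMP}. From a sequent $\sigma$ they compute a finite expression $\Fin(\sigma)$, in which a fixpoint variable marks each place where proof search meets an earlier goal again. Each question is then answered by a recursion on $\Fin(\sigma)$.

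The correctness proof in~\cite{EMP} is much heavier than the algorithms. Expressions are interpreted as infinite B\"ohm forests. A corecursive operation, co-contraction, relates the forest of a repeated goal to that of its first occurrence, and the properties under study must be invariant under this operation. Each decision procedure needs a coinduction nested in an induction, and counting goes through a second counting function, defined on forests.

Our purpose is to replace all this by one observation: \emph{a repeated goal has inhabitants of exactly the same sizes as its first occurrence}. Suppose that a decision procedure wrongly answers ``no''. We follow the error down the expression until we reach a fixpoint variable. For the first question, this can be done so that the size of a smallest inhabitant drops between the binder and the variable. For the second, the size of a largest inhabitant drops. Either conclusion contradicts the observation.

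Section~\ref{sec:inhab} carries out this argument and Section~\ref{sec:counting} deals with counting. Theorems~\ref{thm:empty}, \ref{thm:finite} and~\ref{thm:count} below contain Theorems~19, 26 and~35 of~\cite{EMP}, for all the expressions and parameters allowed there. We state them in terms of sets of $\lambda$-terms. The appendix, which is not used elsewhere, translates them into the vocabulary of forests.

In summary, the algorithms are those of~\cite{EMP}, and our contribution is a proof which (i) assumes no result of that paper or of its predecessors; (ii) needs no infinite terms; (iii) needs neither the depth bounds and pumping lemmas nor the auxiliary grammars of other approaches, discussed in Section~\ref{sec:final}; (iv) settles finiteness by the same argument as emptiness.

\section{Background}\label{sec:background}

We first fix the $\lambda$-calculus, then recall the finitary representation of proof search from~\cite{FICS,EMP}, and finally read that representation as a set of $\lambda$-terms.

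\subsection{Simply-typed $\lambda$-calculus}

Types are built from atoms $p,q$ by implication, so each has the form $\vec A\impl p$, short for $A_1\impl\cdots\impl A_n\impl p$ with $n\ge0$. Terms, taken up to $\alpha$-equivalence, and their sizes are given by
\[
t::=\lambda x^A.t\mid x\tup{t_1,\dots,t_k}\quad(k\ge0),\qquad
\sz(\lambda x^A.t)=1+\sz(t),\qquad
\sz(x\tup{t_i}_i)=1+\textstyle\sum_i\sz(t_i).
\]
A context $\Gamma$ is a finite set of declarations $x:A$ of distinct variables, and $|\Gamma|$ is the set of types it declares. The typing rules, which admit just the $\eta$-long $\beta$-normal forms, are
\[
\frac{\Gamma,x:A\vdash t:B}{\Gamma\vdash\lambda x^A.t:A\impl B}
\qquad\qquad
\frac{(x:\vec B\impl p)\in\Gamma\qquad\forall i,\ \Gamma\vdash t_i:B_i}{\Gamma\vdash x\tup{t_i}_i:p}\ .
\]
The set of \emph{inhabitants} of a sequent $\sigma=(\seq\Gamma A)$ is $\Inh(\sigma)=\{t\mid\Gamma\vdash t:A\}$. Given $\sigma$, the problem $\INHAB$ asks whether $\Inh(\sigma)$ is nonempty, and $\FINHAB$ asks whether it is finite.

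For sets of terms, put $\lambda x^A.L=\{\lambda x^A.t\mid t\in L\}$ and $x\tup{L_i}_i=\{x\tup{t_i}_i\mid\forall i,\ t_i\in L_i\}$. The first set is in bijection with $L$, the second with the product of the $L_i$. With $\vec z$ fresh and $\Delta=(\Gamma,\vec z:\vec A)$, the typing rules say that
\begin{equation}\label{eq:inh}
\Inh(\seq\Gamma{\vec A\impl p})=\lambda\vec z^{\,\vec A}.\,\Inh(\seq\Delta p),
\qquad
\Inh(\seq\Delta p)=\bigcup_{(y:\vec B\impl p)\in\Delta}y\tup{\Inh(\seq\Delta{B_j})}_j .
\end{equation}

Write $(\seq\Gamma p)\le(\seq{\Gamma'}p)$ when $\Gamma\subseteq\Gamma'$ and $|\Gamma|=|\Gamma'|$. This is the sense in which a goal is repeated: it may have gained variables, but no types.

\begin{lemma}[Sizes of inhabitants]\label{lem:sizes}
If $\sigma\le\sigma'$, then $\{\sz(t)\mid t\in\Inh(\sigma)\}=\{\sz(t)\mid t\in\Inh(\sigma')\}$.
\end{lemma}
\begin{proof}
Let $\rho$ send each variable of a context $\Gamma$ to a variable of the same type in a context $\Gamma'$. Renaming free variables by $\rho$ preserves size. Moreover $\Gamma\vdash t:A$ implies $\Gamma'\vdash t\rho:A$, by induction on $t$ (choose bound variables fresh and let $\rho$ fix them). If $|\Gamma|=|\Gamma'|$, such maps exist in both directions.
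\end{proof}

\subsection{Search for inhabitants, inductively}

\emph{Expressions} $T,U$ are the finite trees of either of the following two sorts:
\[
N::=\lambda x^A.N\ \mid\ \gfp X^\sigma.E_1+\dots+E_n\ \mid\ X^\sigma,
\qquad\qquad
E::=x\tup{N_1,\dots,N_k}.
\]
Here $n,k\ge0$, $X$ is a \emph{fixpoint variable}, and $\sigma$ has the form $\seq\Gamma p$. We call $E$ a \emph{tuple}. The immediate subexpressions of $\gfp X^\sigma.\sum_iE_i$ are the summands $E_i$. This construct binds every free occurrence $X^{\sigma'}$ in them, whatever $\sigma'$ is. An expression is \emph{well-bound} if $\sigma\le\sigma'$ for every such binder and occurrence, and \emph{closed} if it has no free fixpoint variable.

\begin{definition}[Finitary solution space~\cite{EMP}]\label{def:F}
Let $\Xi$ be a list of entries $X:(\seq\Theta q)$. With $\vec z$ fresh, put $\Delta=(\Gamma,\vec z:\vec A)$ and $\tau=(\seq\Delta p)$. If $\Xi$ has an entry $X:(\seq\Theta p)$ with $\Theta\subseteq\Gamma$ and $|\Theta|=|\Delta|$, take the last one and set
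\[
\Fin(\seq\Gamma{\vec A\impl p};\Xi)=\lambda\vec z^{\,\vec A}.X^\tau .
\]
If there is none, take $Y$ fresh and set
\[
\Fin(\seq\Gamma{\vec A\impl p};\Xi)=\lambda\vec z^{\,\vec A}.\gfp Y^\tau.\sum_{(y:\vec B\impl p)\in\Delta}y\tup{\Fin(\seq\Delta{B_j};\Xi,Y:\tau)}_j .
\]
We write $\Fin(\sigma)$ when $\Xi$ is empty.
\end{definition}

The computation of $\Fin(\sigma)$ terminates. Indeed, contexts only grow along a chain of calls, so the test $\Theta\subseteq\Gamma$ always succeeds. Hence an entry is appended to $\Xi$ only when its pair $(|\Delta|,p)$ is new. There are finitely many such pairs, since all types that occur are subformulas of types in $\sigma$.

For example, the type $((p\impl p)\impl p)\impl p$ in the empty context yields
\[
\lambda f.\,\gfp X^{\sigma_0}.f\tup{\lambda x^p.\,\gfp Y^{\sigma_1}.\,x\tup{}+f\tup{\lambda y^p.Y^{\sigma_2}}},
\]
where $\sigma_0,\sigma_1,\sigma_2$ have goal $p$ and declare $\{f\}$, $\{f,x\}$, $\{f,x,y\}$. The set $\Inh(\sigma_2)$ strictly contains $\Inh(\sigma_1)$, but in both the sizes are exactly the odd numbers.

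\subsection{The finite extension}

\begin{definition}[Extension and adequacy]\label{def:ext}
The \emph{extension} of an expression is the set of $\lambda$-terms defined by
\begin{align*}
\Ext(X^\sigma)&=\Inh(\sigma), &
\Ext(\gfp X^\sigma.\textstyle\sum_iE_i)&=\textstyle\bigcup_i\Ext(E_i),\\
\Ext(\lambda x^A.N)&=\lambda x^A.\Ext(N), &
\Ext(x\tup{N_i}_i)&=x\tup{\Ext(N_i)}_i .
\end{align*}
An expression is \emph{adequate} if it is closed and well-bound, and each of its subexpressions of the form $\gfp X^\sigma.\sum_iE_i$ has extension $\Inh(\sigma)$.
\end{definition}

This is the simplified semantics of~\cite{EMP}, with only the finite members retained. Every expression that is closed, well-bound and proper in the sense of that paper is adequate (see the appendix).

\begin{lemma}[Representation]\label{lem:F}
For every sequent $\sigma$, the expression $\Fin(\sigma)$ is adequate and $\Ext(\Fin(\sigma))=\Inh(\sigma)$.
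\end{lemma}
\begin{proof}
We show $\Ext(\Fin(\sigma';\Xi))=\Inh(\sigma')$ for each call, by induction on its result. The expression under $\lambda\vec z$ has extension $\Inh(\tau)$. In the first case of Definition~\ref{def:F} this holds by definition, and in the second by the induction hypothesis and the second equation of~\eqref{eq:inh}. The first equation of~\eqref{eq:inh} completes the step. This also verifies the condition on $\mathsf{gfp}$-subexpressions. Finally, $\Xi$ lists the enclosing binders, and $X^\tau$ is produced only from an entry $X:\tau_0$ with $\tau_0\le\tau$. So $\Fin(\sigma)$ is closed and well-bound.
\end{proof}

\section{The inhabitation problems}\label{sec:inhab}

We begin with the step that the two decision problems share, and then treat each in turn.

\subsection{A descent lemma}

Put $\Sz(U)=\{\sz(t)\mid t\in\Ext(U)\}$.

\begin{lemma}[Descent]\label{lem:descent}
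Let some expressions be called \emph{bad}, and let each bad $U$ have a \emph{rank} in $\mathbb N$ that depends only on $\Sz(U)$. Suppose that every bad $U$ other than a fixpoint variable has a bad immediate subexpression whose rank is no greater, and is strictly smaller if $U$ is a tuple. Then no adequate expression is bad.
\end{lemma}
\begin{proof}
Start from a bad adequate expression and keep passing to such a subexpression. The walk ends at some $X^{\sigma'}$. By closedness it went through the binder $U=\gfp X^\sigma.\sum_iE_i$ of this occurrence, and then through a tuple $E_i$. So $X^{\sigma'}$ has smaller rank than $U$. But $\Ext(U)=\Inh(\sigma)$, $\Ext(X^{\sigma'})=\Inh(\sigma')$ and $\sigma\le\sigma'$, so the two ranks are equal by Lemma~\ref{lem:sizes}.
\end{proof}

\subsection{Deciding type emptiness}

For a predicate $P$ on sequents, the predicate $\EF_P$ of~\cite{EMP} is defined by recursion:
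\begin{align*}
\EF_P(X^\sigma)&\iff P(\sigma), &
\EF_P(\gfp X^\sigma.\textstyle\sum_iE_i)&\iff\exists i,\ \EF_P(E_i),\\
\EF_P(\lambda x^A.N)&\iff\EF_P(N), &
\EF_P(x\tup{N_i}_i)&\iff\forall i,\ \EF_P(N_i).
\end{align*}
It is decidable whenever $P$ is, in particular for the empty predicate $\emptyset$.

\begin{theorem}[Decidability of existence of inhabitants]\label{thm:empty}\leavevmode
\begin{enumerate}
\item Let $P$ hold only of inhabited sequents, and let $T$ be adequate. Then $\EF_P(T)$ iff $\Ext(T)\ne\emptyset$.
\item $\Inh(\sigma)\ne\emptyset$ iff $\EF_\emptyset(\Fin(\sigma))$. Hence $\INHAB$ is decidable.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Nonemptiness of the extension obeys the three recursive clauses of $\EF_P$. With the assumption on $P$, structural induction gives ``only if'' for all expressions.

For ``if'', call $U$ bad when $\Ext(U)\ne\emptyset$ but $\EF_P(U)$ fails, and give it the rank $\min\Sz(U)$. We check the hypothesis of Lemma~\ref{lem:descent}. Let $U$ be bad and let $t$ be a smallest member of $\Ext(U)$.
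\begin{itemize}
\item If $U=\lambda x^A.N$, then $N$ is bad and has smaller rank.
\item If $U=\gfp X^\sigma.\sum_iE_i$, then $\EF_P$ fails for all summands. One whose extension contains $t$ is bad and has the same rank.
\item If $U=x\tup{N_i}_i$, then $\EF_P$ fails for some $N_j$. The $j$th argument of $t$ lies in $\Ext(N_j)$, so $N_j$ is bad and has smaller rank.
\end{itemize}
Thus $T$ is not bad.

2. Apply 1 to $\Fin(\sigma)$, using Lemma~\ref{lem:F}.
\end{proof}

Let $\EF_\star$ be $\EF_P$ where $P(\sigma)$ means $\Inh(\sigma)\ne\emptyset$. It is decidable by the theorem. It agrees with nonemptiness on fixpoint variables, so structural induction gives
\begin{equation}\label{eq:star}
\EF_\star(U)\iff\Ext(U)\ne\emptyset\qquad\text{for every expression }U.
\end{equation}

\subsection{Deciding type finiteness}

The predicate $\FF_P$ of~\cite{EMP}, again decidable whenever $P$ is, is defined by
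\begin{align*}
\FF_P(X^\sigma)&\iff P(\sigma),\\
\FF_P(\lambda x^A.N)&\iff\FF_P(N),\\
\FF_P(\gfp X^\sigma.\textstyle\sum_iE_i)&\iff\forall i,\ \FF_P(E_i),\\
\FF_P(x\tup{N_i}_i)&\iff(\forall i,\ \FF_P(N_i))\ \text{ or }\ (\exists j,\ \neg\EF_\star(N_j)).
\end{align*}

\begin{theorem}[Decidability of type finiteness]\label{thm:finite}\leavevmode
\begin{enumerate}
\item Let $P$ hold only of sequents with finitely many inhabitants, and let $T$ be adequate. Then $\FF_P(T)$ iff $\Ext(T)$ is finite.
\item $\Inh(\sigma)$ is finite iff $\FF_\emptyset(\Fin(\sigma))$. Hence $\FINHAB$ is decidable.
\end{enumerate}
\end{theorem}
\begin{proof}
1. A finite product of sets is finite iff all factors are finite or one is empty. So, by~\eqref{eq:star}, finiteness of the extension obeys the three recursive clauses of $\FF_P$. With the assumption on $P$, structural induction gives ``only if'' for all expressions.

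For ``if'', call $U$ bad when $\Ext(U)$ is finite but $\FF_P(U)$ fails, and give it the rank $\max\Sz(U)$, where $\max\emptyset=0$. Let $U$ be bad.
\begin{itemize}
\item If $U=\lambda x^A.N$, then $N$ is bad and its rank is no greater.
\item If $U=\gfp X^\sigma.\sum_iE_i$, then $\FF_P$ fails for some $E_j$. Since $\Ext(E_j)\subseteq\Ext(U)$, this summand is bad and its rank is no greater.
\item If $U=x\tup{N_i}_i$, then $\FF_P$ fails for some $N_j$, and all the sets $\Ext(N_i)$ are nonempty by~\eqref{eq:star}. Fix $t_i\in\Ext(N_i)$ for $i\ne j$. The map $t_j\mapsto x\tup{t_i}_i$ injects the nonempty set $\Ext(N_j)$ into $\Ext(U)$ and strictly increases size. So $N_j$ is bad and has smaller rank.
\end{itemize}
By Lemma~\ref{lem:descent}, $T$ is not bad.

2. Apply 1 to $\Fin(\sigma)$, using Lemma~\ref{lem:F}.
\end{proof}

\section{Counting normal inhabitants}\label{sec:counting}

The listing and counting functions of~\cite{EMP} simply discard the fixpoint variables:
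\begin{align*}
\Col(X^\sigma)&=\emptyset, & \#(X^\sigma)&=0,\\
\Col(\lambda x^A.N)&=\lambda x^A.\Col(N), & \#(\lambda x^A.N)&=\#(N),\\
\Col(\gfp X^\sigma.\textstyle\sum_iE_i)&=\textstyle\bigcup_i\Col(E_i), &
\#(\gfp X^\sigma.\textstyle\sum_iE_i)&=\textstyle\sum_i\#(E_i),\\
\Col(x\tup{N_i}_i)&=x\tup{\Col(N_i)}_i, & \#(x\tup{N_i}_i)&=\textstyle\prod_i\#(N_i).
\end{align*}

\begin{theorem}[Counting theorem]\label{thm:count}
Let $P$ hold only of sequents with finitely many inhabitants. If $\FF_P(\Fin(\sigma))$, then $\Inh(\sigma)=\Col(\Fin(\sigma))$, and this set has $\#(\Fin(\sigma))$ elements. Otherwise $\Inh(\sigma)$ is infinite.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:F} and Theorem~\ref{thm:finite}, each of $\FF_P(\Fin(\sigma))$ and $\FF_\emptyset(\Fin(\sigma))$ is equivalent to finiteness of $\Inh(\sigma)$. This gives the last claim and lets us assume $\FF_\emptyset(\Fin(\sigma))$.

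Induction on $U$ shows that $\Col(U)\subseteq\Ext(U)$, with equality if $\FF_\emptyset(U)$. For the equality, note that $\FF_\emptyset$ holds of no fixpoint variable, and that both sets are empty for a tuple with some $\neg\EF_\star(N_j)$, by~\eqref{eq:star}. In the remaining cases $\FF_\emptyset$ holds of all immediate subexpressions, and $\Col$ and $\Ext$ have the same clause. Hence $\Col(\Fin(\sigma))=\Inh(\sigma)$.

The summands of each sum in $\Fin(\sigma)$ have distinct head variables, so the unions defining $\Col(\Fin(\sigma))$ are disjoint. By induction, $\#(U)$ is the cardinality of $\Col(U)$ for every subexpression $U$ of $\Fin(\sigma)$.
\end{proof}

The counting theorem of~\cite{EMP} is the case where $P$ holds only of uninhabited sequents.

\section{Final Remarks}\label{sec:final}

The expressions, the functions $\Fin$, $\Col$ and $\#$, and the predicates $\EF_P$ and $\FF_P$ are due to Esp\'irito Santo, Matthes and Pinto~\cite{FICS,EMP}. So is the idea of interpreting a fixpoint variable by its sequent. The saving comes from Lemma~\ref{lem:sizes}: co-contraction describes the whole solution space of a repeated goal, whereas the proofs need only its least and greatest size. We make no claim about infinite solutions, for which the forests were designed. The same authors have since extended their method to other notions of finiteness~\cite{EMPfin} and to polarized logic~\cite{EMPpol}. Our detailed comparison is with the arXiv text of~\cite{EMP} only.

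Both halves of the descent have ancestors. That a smallest proof repeats no goal along a branch is folklore, and deciding provability by identifying duplicate hypotheses goes back to Gentzen~\cite{Gentzen}. The argument with a largest inhabitant is an extremal form of the familiar fact that a usable cycle in a grammar generates infinitely many trees.

Other treatments of finiteness rest on an additional construction. Ben-Yelles's algorithm, as presented by Hindley~\cite[Chapter~8]{Hindley}, searches up to explicit depth bounds. These are justified by stretching and shrinking lemmas, which replace subterms deep inside an inhabitant. Grammars~\cite{TAH,BD,DJ} generate schemes in which variables of equal type are identified, and one must then pass back from schemes to terms. Further methods use graphs of sequents~\cite{WY}, polynomial equations~\cite{DZ} or pre-grammars~\cite{AB}. In Section~\ref{sec:inhab}, the only operations on terms are renaming free variables and adding or removing the outermost constructor.

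The two decision procedures also meet the known polynomial-space bounds~\cite{Statman,Hirokawa}, provided that $\Fin(\sigma)$ is traversed depth-first without being stored. If $\sigma$ has length $n$, the sets $|\Delta|$ along a branch form a chain with at most $n+1$ members. A branch therefore has at most $n(n+1)$ binders, and each call adds at most $n$ declarations. By~\eqref{eq:star} and the proof of Lemma~\ref{lem:F}, each test $\EF_\star(\Fin(\seq\Delta{B_j};\Xi))$ is the instance $\seq\Delta{B_j}$ of $\INHAB$, which has polynomial length.

\appendix

\section{The statements in terms of B\"ohm forests}

We recall the remaining definitions of~\cite{EMP} and check that our theorems give the statements exactly as they are phrased there. That paper identifies expressions up to bound names and up to the order and repetition of summands. Any representative may be used, with $\Fin(\sigma)$ written as in Definition~\ref{def:F} for counting.

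\emph{B\"ohm forests} $W$ are the possibly infinite trees of the grammar
\[
N::=\lambda x^A.N\mid\textstyle\sum_iE_i,\qquad E::=x\tup{N_i}_i,
\]
with finite sums and tuples. The solution space of a sequent is the forest
\[
\Sol(\seq\Gamma{\vec A\impl p})=\lambda\vec z^{\,\vec A}.\sum_{(y:\vec B\impl p)\in\Delta}y\tup{\Sol(\seq\Delta{B_j})}_j,
\qquad\Delta=(\Gamma,\vec z:\vec A).
\]
The forest $\sem T$ is obtained from an expression $T$ by erasing each prefix $\gfp X^\sigma$ and replacing each remaining $X^\sigma$ by $\Sol(\sigma)$. The expression $T$ is \emph{proper} if $\sem U=\Sol(\sigma)$ for each subexpression $U=\gfp X^\sigma.\sum_iE_i$. The set $\Efin(W)$ consists of the $\lambda$-terms that are members of $W$. For such terms the membership rules read
\begin{equation}\label{eq:mem}
\begin{gathered}
\Efin(\lambda x^A.N)=\lambda x^A.\Efin(N),\qquad
\Efin(\textstyle\sum_iE_i)=\textstyle\bigcup_i\Efin(E_i),\\
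\Efin(x\tup{N_i}_i)=x\tup{\Efin(N_i)}_i .
\end{gathered}
\end{equation}
Finally, $\exfin$, $\nofin$ and $\finfin$ are the least, greatest and least predicates, respectively, that hold of a forest exactly under the conditions in the following table.
\[
\begin{array}{l|lll}
 & \lambda x^A.N & \sum_iE_i & x\tup{N_i}_i\\ \hline
\exfin & \exfin(N) & \exists i,\ \exfin(E_i) & \forall i,\ \exfin(N_i)\\
\nofin & \nofin(N) & \forall i,\ \nofin(E_i) & \exists i,\ \nofin(N_i)\\
\finfin & \nofin(N)\text{ or }\finfin(N) & \forall i,\ \finfin(E_i) &
(\exists i,\ \nofin(N_i))\text{ or }(\forall i,\ \finfin(N_i))
\end{array}
\]

\begin{lemma}[Translation]\label{lem:translation}\leavevmode
\begin{enumerate}
\item $\Efin(\Sol(\sigma))=\Inh(\sigma)$ and $\Efin(\sem T)=\Ext(T)$. Hence every closed, well-bound, proper expression is adequate.
\item $\exfin(W)$ iff $\Efin(W)\ne\emptyset$, and $\nofin(W)$ iff $\Efin(W)=\emptyset$.
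\item $\finfin(W)$ iff $\Efin(W)$ is finite.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By~\eqref{eq:mem}, the sets $\Efin(\Sol(\sigma))$ satisfy the equations~\eqref{eq:inh}. So $t\in\Efin(\Sol(\sigma))$ iff $t\in\Inh(\sigma)$, for all $\sigma$, by induction on $\sz(t)$. The second equality follows by induction on $T$. For the last claim, apply $\Efin$ to $\sem U=\Sol(\sigma)$.

2. By~\eqref{eq:mem}, nonemptiness of $\Efin$ satisfies the first row of the table and emptiness the second. Thus $\exfin$ implies nonemptiness, and emptiness implies $\nofin$. Conversely, if $t\in\Efin(W)$, then $\exfin(W)$ holds and $\nofin(W)$ fails, by induction on $\sz(t)$. (If $W$ is a sum, first pass to a summand that has $t$ as a member.)

3. By~\eqref{eq:mem} and 2, finiteness of $\Efin$ satisfies the third row, so $\finfin$ implies finiteness. For the converse, use induction on the greatest size $m$ in $\Efin(W)$, with $m=0$ if this set is empty. First let $W$ be an abstraction or a tuple. If $m=0$, then the body or some argument satisfies $\nofin$, by 2. If $m>0$, then the induction hypothesis applies to the body or to every argument. Either way $\finfin(W)$ holds. If $W$ is a sum, its summands are tuples with finite $\Efin$ and greatest size at most $m$, and these have just been treated.
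\end{proof}

Now let $T$ be closed, well-bound and proper. By Lemma~\ref{lem:translation}, Theorems~\ref{thm:empty} and~\ref{thm:finite} give
\begin{align*}
\EF_P(T)&\iff\exfin(\sem T)&&\text{whenever }P\subseteq\exfin\circ\Sol,\\
\FF_P(T)&\iff\finfin(\sem T)&&\text{whenever }P\subseteq\finfin\circ\Sol.
\end{align*}
They also show that $\EF_\emptyset(\Fin(\sigma))$ decides $\exfin(\Sol(\sigma))$ and that $\FF_\emptyset(\Fin(\sigma))$ decides $\finfin(\Sol(\sigma))$. By Theorem~\ref{thm:count}, if $P\subseteq\nofin\circ\Sol$ and $\FF_P(\Fin(\sigma))$, then $\#(\Fin(\sigma))$ is the cardinality of $\Efin(\Sol(\sigma))$. Together with the decidability of $\INHAB$ and $\FINHAB$, these are Theorems~19, 26 and~35 of~\cite{EMP}.

\end{document}
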